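# Circulation and its implications for FIFO Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Proportional Scheduler stabilizes a FIFO switch network for every routing whose load is interior to the capacity region. Its Lyapunov function can be derived from the Store-Forward allocation, and Walton asked how far this approach extends beyond proportional fairness.

We determine the stability region, under worst-case routing, of a large class of other allocations on a fixed network. We work in continuous time, and routes may revisit queues. The allocations are scale invariant, locally Lipschitz, non-idling and non-starving, and have two queues that do not block one another. If the logarithm of such an allocation has a non-zero integral around a loop of constant total queue size, then it guarantees only the loads that can be carried by serving one queue at a time. In particular, this holds for every α-fair allocation with α ≠ 1 on every connected interference graph. For a network of two or more separately scheduled components, it holds for every allocation in the class except proportional fairness.

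## I. Introduction

In a switch network, only certain sets of queues can be served together. A policy is *maximum stable* if it stabilizes every load in the interior of the convex hull of the schedules. BackPressure [16] achieves this by using the route of each packet. The Proportional Scheduler needs only the queue lengths, and Bramson, D'Auria and Walton [5] proved that it is maximum stable with first-in first-out (FIFO) queues.

Their Lyapunov function combines entropy arguments of Bramson [4] and Massoulié [12]. Walton [19] derives it heuristically from the stationary distribution of a Store-Forward network. He ends by asking whether similar calculations work for other FIFO scheduling policies, and how much they depend on reversibility.

There are natural candidates. For example, the α-fair allocations [14] are maximum stable for single-hop traffic [2], [18]. On the other hand, routing is known to cause instability [3], [11], [15]. The closest earlier result is due to Bramson, D'Auria and Walton [6]. Following a fluid example of Andrews and Zhang [1], they design schedules and routes for which MaxWeight is subcritical and transient.

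Such examples concern a particular policy on a network built to defeat it. Here the queues, the schedules and the allocation are all given, and only the routes may be chosen. We identify, up to its boundary, the set of loads below which every routing is stable. The answer is the same however close the allocation is to proportional fairness.

*Outline of Results*

Theorem 1 concerns continuous time FIFO networks whose routes may revisit queues. We assume that the allocation is regular, has a free pair of queues, and has circulation, as defined in Section III. Let $c_j$ be the largest service rate available to queue $j$. Then stability is guaranteed on the region

$$\sum_j a_j/c_j<1$$

and nowhere beyond its closure. In the worst case, all the benefit of simultaneous service is lost.

Theorem 2 treats networks with at least two components, each running its own regular allocation. Either every component is proportionally fair, or the conclusion of Theorem 1 holds for the whole network.

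Theorem 3 gives that conclusion for α-fair allocations, α ≠ 1, on connected interference graphs. On an $n\times n$ input-queued switch, for instance, any port load bound above $1/n$ admits an unstable routing.

## II. Queueing Network Notation

The queues are $\mathcal J=\{1,\dots,J\}$. The set of schedules $\mathcal S\subset\mathbb Z_+^{J}$ is finite, closed under decreasing coordinates, and contains the unit vectors $e_j$. Its convex hull is

$$\langle\mathcal S\rangle=\Big\{s\in\mathbb R_+^J:\ \sum_j A_{lj}s_j\le 1,\ l\in\mathcal L\Big\}$$

for a non-negative matrix $A$. The rows $l$ are *resource pools*, and $j\in l$ means $A_{lj}>0$. A pool is *saturated* when its constraint is tight. We put

$$|x|=\sum_j x_j,\qquad c_j=\max_{s\in\mathcal S}s_j,\qquad \bar c=\max_{s\in\mathcal S}|s|.$$

The simplex $\{x\ge0:|x|=1\}$ is denoted by $\Delta$, and its relative interior by $\Delta^\circ$.

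A *route* is a finite sequence of queues. Repeated visits are allowed, including consecutive ones; compare [5] and [19, Remark 1]. A *routing* is a finite set of routes $r$ with independent Poisson arrivals of rates $a_r>0$. If route $r$ visits queue $j$ a total of $n_j^r$ times, the load on that queue is $a_j=\sum_r a_rn^r_j$.

An *allocation* is a map $\sigma:\mathbb R_+^J\to\langle\mathcal S\rangle$ with $\sigma_j(Q)>0$ if and only if $Q_j>0$. When the queue sizes are $Q$, the first packet in queue $j$ completes service at rate $\sigma_j(Q)$. It then joins the back of its next queue, or leaves. This is the FIFO routed network of [19], with $\sigma$ in place of Store-Forward.

The resulting Markov chain is irreducible. Indeed, every state leads to the empty state. Moreover, the chain has the same possible transitions as a lightly loaded Kelly network, whose stationary distribution charges every state [7, Chapter 3].

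## III. Allocations and Circulation

### A. Regular Allocations

The *speed* of a non-empty queue is $v_j(Q)=\sigma_j(Q)/Q_j$. An allocation is *regular* if the following hold.

- **R1.** $\sigma(tQ)=\sigma(Q)$ for $t>0$. Each $\sigma_j$ is continuous wherever $Q_j>0$, and is locally Lipschitz on $(0,\infty)^J$.
- **R2.** If $Q\ne0$, then $\sigma(Q)$ saturates some pool.
- **R3.** For some $\kappa\in(0,1]$, we have $v_j(Q)\ge\kappa/|Q|$ whenever $Q_j>0$.

Distinct queues $j,k$ form a *free pair* if, for some $\kappa>0$,

$$v_j(Q)\ge\frac{\kappa}{|Q|-Q_k},\qquad v_k(Q)\ge\frac{\kappa}{|Q|-Q_j},\tag{1}$$

whenever the speed in question is defined. In words, a backlog at one of them cannot by itself hold up the other. We use the same $\kappa$ in R3 and (1).

### B. Circulation

A regular allocation *has circulation* if there is a closed polygon in $\Delta^\circ$ around which

$$\oint\sum_j\log\sigma_j(x)\,dx_j\ne0.\tag{2}$$

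Store-Forward has Whittle's form $\sigma_j(Q)=\Phi(Q-e_j)/\Phi(Q)$ [20], so its logarithm is a discrete gradient. Circulation is a failure of this reversibility property on the scale of large queues.

### C. Proportional Fairness and α-Fairness

Given $\alpha>0$ and weights $w_j>0$, the *weighted α-fair allocation* maximizes

$$\sum_{j:Q_j>0}w_jQ_j^\alpha\,\frac{s_j^{1-\alpha}}{1-\alpha}\quad\text{over } s\in\langle\mathcal S\rangle,$$

and gives no service to empty queues. For $\alpha=1$ the fraction is replaced by $\log s_j$. *Proportional fairness* is the case $\alpha=1$ with equal weights.

**Proposition 1.** *Weighted α-fair allocations are regular. If $\mathcal S$ consists of the independent sets of a graph, then any two non-neighbouring queues form a free pair.*

The proof is in the Appendix.

## IV. Stability under Worst-Case Routing

### A. The Stability Region

**Theorem 1.** *Let $\sigma$ be a regular allocation.*

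*(a) Every routing with $\sum_j a_j/c_j<1$ is positive recurrent.*

*(b) Suppose that $\sigma$ has a free pair and has circulation. For every $\bar a\in(0,\infty)^J$ with $\sum_j\bar a_j/c_j>1$, there is a routing with loads $a_j\le\bar a_j$ for which the network is transient.*

When the conclusion of (b) holds, we say that $\sigma$ *collapses*.

*Proof of (a).* Since $c_je_j$ is a schedule, $A_{lj}\le1/c_j$. So R2 gives $\sum_j\sigma_j(Q)/c_j\ge1$ for $Q\neq0$. Count the remaining visits of all packets, giving a visit to queue $j$ weight $1/c_j$. Outside the empty state, this count has drift at most $\sum_ja_j/c_j-1<0$. Foster's criterion applies. ∎

Part (b) is proved in the Appendix. The routes keep nearly all packets in a single convoy, which for most of the time occupies one queue. As the convoy moves it spreads out, and it must also absorb new arrivals.

Circulation is used to undo the spreading. When two nearby packets pass from queue $j$ to queue $k$, the gap between them is multiplied by about $v_k/v_j$. If the queue sizes trace a loop, the logarithms of these factors add up to a positive multiple of (2). One orientation of the loop therefore shrinks gaps on average. We turn this average effect into a contraction of almost the whole convoy, and use the free pair to collect the packets left behind.

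### B. Product Networks

Suppose that $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$. As observed in [18], proportional fairness can then be implemented separately in each component. No other choice of regular allocations for the components avoids collapse.

**Theorem 2.** *Let $n\ge2$, and let each component use a regular allocation that depends only on its own queues. Unless every component is proportionally fair, the allocation of the whole network collapses.*

*Proof.* The combined allocation is regular. By R3 within components, any two queues in different components form a free pair. By Theorem 1, it suffices to show that if there is no circulation, then each component is proportionally fair.

Fix a component, and a strictly positive probability vector $y$ on the remaining queues. Consider states $(x,(1-|x|)y)$, where $x>0$ is the state of the chosen component and $|x|<1$. The rates of the remaining queues are constant on this set. Hence, writing $\sigma$ for the component's allocation, $\sum_j\log\sigma_j\,dx_j$ integrates to zero around closed polygons. By scaling, $\log\sigma=\nabla F$ on the whole positive orthant for some $F$.

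Scale invariance gives $F(tx)-F(tx')=t(F(x)-F(x'))$, so $\lim_{t\to0}F(tx)$ does not depend on $x$. Integrating along rays, we may take

$$F(x)=\sum_jx_j\log\sigma_j(x).$$

By R1 and R3 this function is continuous on the closed simplex, with $0\log 0=0$.

Let $s$ be interior to the component's capacity region, and put $G(x)=F(x)-\sum_jx_j\log s_j$. For $\eta>0$, minimize $G(x)-\eta\sum_j\log x_j$ over the open simplex. If the component has $J'$ queues, the Lagrange conditions are

$$\log\frac{\sigma_j(x)}{s_j}=G(x)+\frac{\eta}{x_j}-\eta J'.$$

As $\eta\to0$, a subsequence of these minimizers converges to a minimizer $x^*$ of $G$. By R1, $\sigma_j(x^*)=e^{G(x^*)}s_j$ whenever $x_j^*>0$.

If $G(x^*)\le0$, then $\sigma(x^*)\le s$, which contradicts R2. Thus $G>0$ everywhere. Since $s$ was arbitrary, $\sigma(x)$ solves the proportional fair optimization. ∎

The last step is an analogue of Walton's theorem [17] that the limit of an insensitive, maximum stable allocation must be proportionally fair.

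*Remark 1.* Let a unit rate server divide its effort between two queues in the ratio $wQ_1:Q_2$, and place an ordinary unit rate FIFO queue beside it. For every $w\ne1$, there is an unstable routing in which both servers have load below $0.51$.

### C. Interference Graphs

**Theorem 3.** *Let $\mathcal S$ consist of the independent sets of a graph with an induced path $1-2-3$. If $\alpha\ne1$ or $w_1\ne w_3$, then the weighted α-fair allocation collapses. Consequently, for $\alpha\neq1$ it collapses on every connected graph.*

*Proof.* By Proposition 1 we need only find circulation. Suppose there is none. Hold the other coordinates constant and let them tend to zero. By R1, the integral in (2) then also vanishes around polygons in the open face spanned by $e_1,e_2,e_3$.

On this face the allocation is $(\phi,1-\phi,\phi)$, where

$$\frac{\phi}{1-\phi}=\Big(\frac{w_1x_1^\alpha+w_3x_3^\alpha}{w_2x_2^\alpha}\Big)^{1/\alpha}.$$

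The form in (2) becomes $-\log\frac{\phi}{1-\phi}\,dx_2$. Its integrals around rectangles in the coordinates $(x_1,x_2)$ all vanish only if $\phi$ depends on $x_2$ alone. Then $w_1x_1^\alpha+w_3x_3^\alpha$ depends only on $x_1+x_3$. This forces $\alpha=1$ and $w_1=w_3$.

A connected graph without such a path is complete. In that case, single-hop traffic with $\sum_j\bar a_j>1$ is already supercritical. ∎

*Remark 2.* On a square grid with $J$ nodes, the capacity region admits equal loads up to $1/2$. For $\alpha\neq1$, the α-fair allocation guarantees equal loads only up to $1/J$. On an $n\times n$ switch, the corresponding loads per queue are $1/n$ and $1/n^2$.

### D. Lyapunov Functions

By [5, Theorem 1], the slotted FIFO Proportional Scheduler is positive recurrent for every routing whose load is interior to $\langle\mathcal S\rangle$. The authors note that their proof carries over to continuous time. In contrast, for the collapsing allocations above, no Lyapunov function can guarantee stability beyond the closure of the region given by the linear function in Theorem 1(a).

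The results have limits. Our routes are very long, depend on $\sigma$ and $\bar a$, and make essential use of repeated visits. Discontinuous policies such as MaxWeight are not regular. We also do not classify allocations without circulation on a single component.

An example of the last kind is $\sigma(Q)=Q/\max_l(AQ)_l$, which Li and Srikant [10] show to be throughput optimal with service in random order. On any schedule set where this rule differs from proportional fairness, Theorem 2 shows that its FIFO version collapses once one independent queue is added.

## Appendix: Additional Proofs

Sections A–F prove Theorem 1(b). Proving transience through cycles of growing size is standard [3], [6], [15], as is approximating processor sharing by round robin service [9]. The synchronization in Sections A and D is similar in spirit to that of pulse-coupled oscillators [13].

Label the free pair $1,2$. Put $b=\bar a/|\bar a|$, and choose $\nu<|\bar a|$ with

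$$\nu\sum_jb_j/c_j>1.\tag{3}$$

Let $u$ be the reciprocal of a large integer, and put $\epsilon=u^6$. We take $u$ small enough that the polygon in (2) lies in $\{x:x_j>\epsilon/J\text{ for all }j\}$.

### A. A Contracting Loop

We begin with a deterministic model. A mass $\epsilon/J$ rests at each queue, and the remainder is divided into $N$ equal *platoons*. A *configuration* $z\in\mathcal J^N$ lists their locations. Its state and speed vector are

$$x(z)=\frac\epsilon J\mathbf 1+\frac{1-\epsilon}N\sum_{i=1}^Ne_{z_i},\qquad V_i(z)=v_{z_i}(x(z)).$$

The speeds are positive and Lipschitz on a neighbourhood of the convex hull of these states.

A *move* $z\to z'$ takes one platoon $i$ from a queue $j$ to a queue $k$. Let $E$ be the segment from $x(z)$ to $x(z')$. The *matrix* and the *stretch* of the move are

$$I+\frac{(V(z')-V(z))\,e_i^{\mathsf T}}{V_i(z)}\qquad\text{and}\qquad\frac{\max_Ev_k}{\min_Ev_j}.\tag{4}$$

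A *loop* is a sequence of moves that starts and ends with all platoons at queue 1. Its matrix $P$ is the product of the matrices of its moves, with later moves on the left. Each factor maps $V(z)$ to $V(z')$, so $P\mathbf 1=\mathbf 1$. The stretch of a platoon is the product of the stretches of its own moves. Write $\operatorname{osc}\xi=\max_i\xi_i-\min_i\xi_i$.

**Lemma 1.** *For some $N$, there is a loop in which every platoon has stretch at most $1/8$, and $\operatorname{osc}P\xi\le\frac18\operatorname{osc}\xi$ for all $\xi\in\mathbb R^N$.*

*Proof.* The form $\sum_j\log x_j\,dx_j$ is exact, so we may replace $\sigma$ by $v$ in (2). Orient the polygon so that the integral is negative.

Write $x=\frac\epsilon J\mathbf 1+(1-\epsilon)y$. Approximate the polygon by staircases of bounded length, with edges parallel to vectors $e_k-e_j$ and vertices rational in $y$. The integrals converge, so some staircase has a negative integral. Join it to $y=e_1$ by a path of the same kind, traversed in both directions.

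For suitable large $n$, this curve is traced by a loop of $n$ platoons with $O(n)$ moves. The logarithm of the stretch of a move is

$$\frac n{1-\epsilon}\int_E\sum_j\log v_j\,dx_j+O(1/n).$$

We can therefore fix $n$ so that the product $\vartheta$ of all the stretches is less than one. Repeat the loop $n$ times, shifting the platoon labels cyclically. Every platoon now has stretch $\vartheta$.

Next split each platoon into $m$ equal parts, and each move into $m$ consecutive moves. Then $N=nm$. Every stretch is still at most $\vartheta$, and each platoon moves at most $r$ times, with $r$ independent of $m$.

Write the matrix of the $t$-th move as $D_t+B_t$, where $D_t$ is its diagonal part. The only entry of $D_t$ that can differ from one belongs to the moving platoon, and is at most the stretch of the move. Thus $D=\prod_t D_t$ has diagonal entries in $(0,\vartheta]$, and all partial products of the $D_t$ are bounded uniformly in $m$. The matrix $B_t$ vanishes outside the column of the moving platoon, and its entries are $O(1/N)$.

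Expand the product $P$. Among the terms with $p\ge1$ factors $B_t$, at most $r\binom{rN}{p-1}$ contribute to a given column. Each has entries at most $(C/N)^p$ in absolute value, with $C$ independent of $m$. Summing over $p$ shows that the entries of $P-D$ are $O(1/N)$. In the Frobenius norm,

$$\|P\|_F\le\vartheta\sqrt N+O(1).$$

Fix $m$ so that $\vartheta':=\|P\|_F^2/(N-1)<1$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, so that $\Pi P=\Pi P\Pi$. Let $U$ be a uniformly random permutation matrix. For $\xi\perp\mathbf 1$, we have $\mathbb E[U\xi\xi^{\mathsf T}U^{\mathsf T}]=\|\xi\|_2^2\,\Pi/(N-1)$. Hence

$$\mathbb E\|\Pi U^{-1}PU\xi\|_2^2\le\vartheta'\|\xi\|_2^2.$$

The matrix $U^{-1}PU$ belongs to a relabelled copy of the loop. Concatenate $k$ independently relabelled copies. The resulting matrix $P'$ satisfies $\mathbb E\|\Pi P'\|_F^2\le N(\vartheta')^k$, and every stretch is at most $\vartheta^k$. For large $k$, some choice of labels has both required properties. ∎

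Fix this loop. Denote its configurations by $z^0,\dots,z^R$, and put $V^m=V(z^m)$.

### B. The Routes

Let $K$ be a large integer. A *stage* $(j,y)$ consists of $\lceil Ky\rceil$ consecutive visits to queue $j$. We call $y$ its *work*. A *lap* has five parts, in this order.

1. **Circuit.** There are $u^{-5}$ identical *tours*, each consisting of the stages $(1,u^5b_1),\dots,(J,u^5b_J)$. The total work is one.
2. **Catch.** The stage $(1,u)$.
3. **Pause.** The stage $(1,u^2)$, which is included with probability $\epsilon$.
4. **Funnel.** The stages $(2,f_1),(1,f_2),\dots,(1,f_H)$, where $f_i=2^{1-i}u^5$ and $H$ is even.
5. **Compressor.** The packet draws one of the following roles.
   - For each $j$, with probability $\epsilon/J$ it is *ballast* and performs the stage $(j,\sqrt\zeta)$.
   - For each $i$, with probability $(1-\epsilon)/N$ it joins platoon $i$. It performs $h$ copies of the loop, at scales $\zeta'=\zeta,\zeta/2,\dots,2^{1-h}\zeta$. A copy consists of the stages $(z_i^m,\zeta'V_i^m)$ for $m=0,\dots,R$. It ends with the stage $(1,2^{-h}\zeta V_i^0)$.

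After each lap a packet leaves with probability $1/K$. If it has not left after $K^2$ laps, it is *forced out*. All draws are independent, and packets arrive at total rate $\nu/K^2$.

There are finitely many possible lists of outcomes, and each is a fixed route. The allocation does not inspect routes, so we may reveal each draw only when it is used.

The constants are chosen in the following order.

- First choose $u$, and then the loop.
- Take $\omega,\delta,C_0$ from Lemma 3 below.
- Choose $\zeta$, and then $H$, so that
$$\bar cC_0\sqrt\zeta\le u^{17}\delta,\qquad f_H\le\omega\zeta/2.\tag{5}$$
- Choose $h$ as in Step 1 of Proposition 2, and finally take $K$ large.

By (5) and Lemma 3, the funnel and compressor together have work at most $3u^5$. The mean number of laps is at most $K$. Hence, for small $u$ and large $K$,

$$a_j\le\nu(b_j+2u)\le\bar a_j.\tag{6}$$

The packets in the last funnel stage form the *convoy*. All others are *strays*. Put $L=u^{-4}$. The *level* of a stray is

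- $0$ in the compressor;
- $\lfloor L\psi\rfloor$ in the circuit, where $\psi\in[0,1)$ is the fraction of the circuit it has completed;
- $L$ in the catch, pause or funnel.

A stray of level $k$ has *weight* $1+\epsilon(L-k)/(2L)$. Convoy packets have weight zero. A state with $M$ packets is *good* if its total weight is at most $\delta M$.

### C. FIFO as Processor Sharing

Start from a good state with $M$ packets. Unless stated otherwise, the convoy and the levels refer to this initial state. Put $T=5/\kappa$ and $\hat Q_j=\max(Q_j,M/\sqrt K)$, and let $Y_j$ count services at queue $j$.

Let $\mathcal E$ be the event that the following hold up to time $KMT$.

- The number of arrivals and each $Y_j$ stay within $M/K^2$ of their compensators.
- Each martingale $\int\hat Q_j(t-)^{-1}(dY_j-\sigma_j\,dt)$ stays in $[-1,1]$.
- In each list of draws described next, and each initial segment of length at most $KM$, the count of every outcome is within $M/K^2$ of its mean.

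One list consists of all leaving draws. The other lists consist of the packets' first pause draws, or their first role draws, taken separately for the convoy, level $0$ and level $L$. Each list is taken in the order in which its draws are made, and so is an initial segment of an i.i.d. sequence. Doob's $L^2$ inequality gives

$$\mathbb P(\mathcal E)\ge1-C_K/M,\tag{7}$$

where $C_K$ does not depend on the initial state.

In Sections C–E we assume that $\mathcal E$ occurs, and that at most $M/K^2$ packets are forced out by time $KMT$.

We measure *mass* in units of $M$ packets, *time* in units of $KM$, and *work* in units of $K$ visits. Put $q=Q/M$. An error $o(1)$ tends to zero as $K\to\infty$, with the other design constants fixed, uniformly over good states with $M$ large enough.

**Lemma 2.** *The following hold on $[0,T]$.*

*(a) The total mass is $1+o(1)$. The work delivered in an interval of length $t$, summed over packets and divided by $M$, is at most $\bar ct+o(1)$.*

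*(b) A packet that remains at queue $j$ during an interval on which $q_j\ge K^{-1/2}$ receives work $\int v_j(q)\,dt+o(1)$.*

*(c) All but a mass $o(1)$ of the packets are* prompt, *in the following sense. For fixed $v$, a prompt packet that remains at queue $j$ for a time $t$, during which $v_j(q)\ge v$, receives work at least $vt-o(1)$.*

*Proof.* The bound on work follows from $\mathcal E$. Every stage contains at least a fixed multiple of $K$ visits, so only $O(M)$ stages are completed. Hence $Q$ changes $O(M)$ times, and arrivals and departures have mass $O(1/K)$. This proves (a).

Suppose a packet joins queue $j$ in position $n$, so that $Q_j=n$. Its visit lasts for $n$ services. If $Q_j$ changes $Z$ times during the visit, the sum of $1/\hat Q_j$ over these services is within $Z\sqrt K/M$ of

$$\frac{n}{\max(n,M/\sqrt K)}\le1.$$

An incomplete visit at either end of an interval contributes at most one, plus the same error. Sum over visits, use the martingale bound, and divide by $K$. The work received is at least

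$$\int\frac{\sigma_j(q)}{\max(q_j,K^{-1/2})}\,dt-O(K^{-1/2}).$$

Equality holds up to this error if $q_j\ge K^{-1/2}$ throughout. This proves (b).

Call a packet prompt if it spends time at most $K^{-1/4}$ in queues of mass below $K^{-1/2}$. The other packets have mass at most $JTK^{-1/4}$. The last display now gives (c). ∎

By R3, we can always take $v=\kappa/2$ in (c).

We also use the fact that FIFO prevents overtaking. If two packets follow the same sequence of visits, the one that is ahead remains ahead until that sequence ends.

### D. The Compressor

Put $t_1=C_0\zeta$. Call a packet *hasty* if it receives work at least $\sqrt\zeta$ by time $t_1$. By Lemma 2(a) and (5), hasty packets have mass at most $u^{17}\delta+o(1)$. Convoy packets that join a platoon are called *members*.

**Lemma 3.** *There are $\omega,\delta\in(0,\epsilon/2)$ and $C_0\ge1$, depending only on $\sigma$, $\epsilon$ and the loop, with the following properties. Each platoon role has work at most $C_0\zeta$. If (5) holds and $K$ is large, all prompt members finish the compressor before $t_1$, within a time window of length $C_02^{-h}\zeta$.*

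*Proof.* In this proof, implied constants depend only on $\sigma$, $\epsilon$ and the loop. We choose small constants $d$, $\omega$ and $\delta$, in that order, each sufficiently small compared with the one before.

Ballast that is not hasty stays in its stage until $t_1$. Consider times after the convoy has left the funnel and before $t_1$. When the members are in configuration $z$, we have $q=x(z)+O(\delta)$. While one platoon moves, $q$ is within $O(\delta)$ of the corresponding segment $E$. So Lemma 2(b) applies at every queue.

Choose a representative member of each platoon. In a copy of scale $\zeta'$, let *checkpoint* $0$ be the time when the first representative is half way through stage $0$. Checkpoint $m$ is a time $m\zeta'$ later.

At checkpoint $m$, the *lead* of a member of platoon $i$ is its work in stage $m$ minus $\zeta'V_i^m/2$. Let $\xi_i$ be the lead of the representative. The *width* of a platoon is the largest difference between the leads of its members. We claim that, at checkpoint $0$ of each copy,

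$$|\xi_i|\le d\zeta'\ \text{ for all } i,\qquad\text{and every width is at most }\omega\zeta'.\tag{8}$$

Initially the convoy is in one stage of work at most $\omega\zeta/2$. Packets at queue 1 receive equal work up to $o(1)$. So (8) holds for the first copy, and the whole convoy has left the funnel by its checkpoint $0$.

Suppose that at checkpoint $m$ the leads are $O(d\zeta')$ and the widths are $O(\omega\zeta')$. Let platoon $i$ make the next move, from queue $j$ to queue $k$. Its members change queue at times

$$\zeta'/2-\xi_i/V_i^m+O(\omega\zeta')$$

after the checkpoint. Before these times the speeds are $V^m+O(\delta)$, and afterwards they are $V^{m+1}+O(\delta)$. Since $d$ is small, no member finishes stage $m+1$ before the next checkpoint. Integrating the speeds gives the new leads

$$\xi'=\xi+(V^{m+1}-V^m)\,\xi_i/V_i^m+O(\omega\zeta').\tag{9}$$

Up to the error, this is multiplication by the matrix in (4).

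The widths of the other platoons change by $o(1)$. Suppose two members of platoon $i$ change queue at times $t<t'$. Up to $o(1)$, their gap changes from $\int_t^{t'}v_j$ to $\int_t^{t'}v_k$. Thus the new width is at most the old width times the stretch of the move, plus $O(\delta\zeta')$.

These estimates can be iterated through the $R$ moves. By Lemma 1, at checkpoint $R$,

$$\operatorname{osc}\xi\le\tfrac14d\zeta'+O(\omega\zeta')\le\tfrac13d\zeta',$$

and every width is at most $\frac18\omega\zeta'+O(\delta\zeta')\le\frac14\omega\zeta'$. All members then remain at queue 1 until checkpoint $0$ of the next copy. So (8) holds at scale $\zeta'/2$.

Regard the final stage as stage $0$ of one further copy. At its checkpoint all members are in that stage, and the prompt ones finish within time $O(2^{-h}\zeta)$. Each copy has work and duration $O(\zeta')$, and the scales sum to at most $2\zeta$. Thus $C_0$ can be chosen independently of $\zeta$ and $h$. ∎

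### E. One Lap

**Proposition 2.** *There is $\gamma>0$, independent of large $K$, such that at some time $t^*\le T$ the state is good and has at least $(1+\gamma/K)M$ packets.*

*Proof.* Here $c>0$ and the implied constants depend only on $\kappa,\bar c,J,\bar a,\nu$. In particular, they do not depend on $u$.

*Step 1: a core stays together.* Begin with the prompt members that stay for another lap. We follow them through the $n_*=Ju^{-5}+1+H$ stages of the circuit, catch and funnel. Those that draw a pause are dropped when they leave the catch.

Put $\eta=u^{17}\delta/n_*$. Suppose the packets retained so far enter a stage in a window of length $\theta$. By Lemma 2(a), a mass at most $\eta$ receives more than $\theta'=2\bar c\theta/\eta$ work during that window. Drop these packets too, and call them *racers*.

If $\theta'$ is less than the work of the stage, the rest are all in the stage when the window closes. They receive equal work, up to $o(1)$, until the first of them leaves. Each then has at most $\theta'+o(1)$ work left. So they all leave within a window of length $3\theta'/\kappa$.

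The window therefore grows at each stage by a factor that does not depend on $h$. By Lemma 3, we can choose $h$ so that every $\theta$ and $\theta'$ is at most $\epsilon$ times the smallest work of these $n_*$ stages.

Call the packets never dropped the *core*, and the first of them the *leader*. The core has mass at least $1-4\epsilon$, and all other packets together have mass at most $4\epsilon$.

The *plateau* of a stage runs from the close of its entry window until the leader leaves. The whole core is in the stage during its plateau. By Lemma 2(b), the plateau of a stage $(j,y)$ has length at least

$$(1-6\epsilon)\,y/c_j.\tag{10}$$

By (1), during a plateau at queue 1 or 2, the other queue of the pair has speed at least

$$\kappa/(4\epsilon).\tag{11}$$

Let $\tau$ be the time when the leader leaves the catch. Let $t^*$ be a time just before it leaves the funnel. The leader is prompt and has received work less than two, so $t^*<T$.

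*Step 2: the funnel.* Call a packet *caught* if it is in the catch or pause just before $\tau$. We claim that every prompt caught packet is in the last funnel stage at $t^*$.

During the first funnel plateau, (11) lets such a packet finish the catch and pause in time $O(\epsilon u)$. That plateau lasts at least $cu^5$. During the $i$-th funnel plateau, $i\geq2$, the packet needs time $O(\epsilon f_i)$ to finish stage $i-1$. That plateau lasts at least $cf_i$. By induction it reaches stage $i$ during the $i$-th plateau. It cannot overtake the leader, so the claim follows.

A packet that starts a pause in $[\tau-u^3,\tau]$ is caught. Indeed, this interval lies in the catch plateau, so the packet receives work at most $2\bar cu^3+o(1)<u^2$ by time $\tau$. In particular, the packets dropped in Step 1 for drawing a pause are caught.

*Step 3: two facts about the circuit.*

(i) *Two packets that remain in the circuit throughout an interval receive the same work, up to $O(u^5)$.*

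While one of them makes a whole tour, the other must finish its current tour, because it cannot be overtaken. This proves (i).

(ii) *Suppose a prompt packet is outside the circuit while the leader still has at least two tours to make. Then it finishes its lap within time $O(u^5)$. In that time the leader makes $O(1)$ tours.*

A complete plateau at queue 2 occurs within time $O(u^5)$. By (10) and (11), it offers work at least $c/u$ at queue 1. This is enough to finish the catch and pause. The rest of the lap has work $O(u^5)$. The statement about the leader follows from (10).

As a consequence, a prompt packet that is in the circuit at some time $O(u^5)$ reaches the catch before $\tau$. By (i) it has work $O(u^5)$ left when the leader enters the catch, and the catch plateau lasts at least $cu$.

*Step 4: the weight.* Set aside the packets that are hasty, are racers, are not prompt, or arrive or leave during $[0,t^*]$. Their mass is at most $2u^{17}\delta+o(1)$.

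No other packet can perform a whole ballast stage or a whole catch by $t_1$. A circuit that it starts after such a stage is therefore behind the leader, and it stays behind until $t^*$. We consider the remaining packets in four groups.

*The convoy.* Its members are caught, by Steps 1 and 2. Its ballast starts the circuit behind the leader and within time $O(u^5)$, so is caught by Step 3. All these packets have weight zero at $t^*$.

*Level $L$.* By (ii), these packets finish their lap within time $O(u^5)$. Up to mass $o(1)$ and the packets set aside, a fraction $\epsilon$ draw ballast roles, and are caught as above. The others have final weight at most $1+\epsilon/2$. So the average weight of the group falls from $1$ to at most $1-\epsilon/2$.

*Levels $1,\dots,L-1$.* Let such a packet start at position $\psi\ge u^4$. By (i) and (ii), it starts a new circuit before the leader has done $1-\psi+O(u^5)$ of its own. By (i) again, its position is at least $\psi-O(u^5)$ when the leader enters the catch. During the catch plateau it advances by at least $cu$, or reaches the catch itself. It stays behind the leader. So at $t^*$ it has a higher level or is in the last funnel stage.

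*Level $0$.* These packets reach the catch before $\tau$, by Step 3. One that first enters the funnel after $\tau$ is caught. One that does so before $\tau-u^3$ has completed at least $cu^3-O(u^5)\ge u^4$ of a new circuit by $\tau$, behind the leader. At $t^*$ it has a positive level or is in the last funnel stage.

It remains to count the level $0$ packets that first enter the funnel in $[\tau-u^3,\tau]$. Let $m_1$ and $m_2$ be the masses of level $0$ packets that make their first pause draw before this interval and during it, respectively. To enter the funnel in the interval, a packet of the first kind must pause. By Step 2, a packet of the second kind must not pause. On $\mathcal E$, their total mass is therefore at most

$$\epsilon m_1+(1-\epsilon)m_2+o(1)\le(1-\epsilon)(m_1+m_2)+o(1).$$

Hence at least a fraction $\epsilon$ of level $0$ loses weight $\epsilon/(2L)$ or more, with the same exceptions as before. No level $0$ packet can gain weight.

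In each group of strays, the average weight thus falls by at least $\epsilon^2/(2L)=u^{16}/2$. All weights are at most two. Including the packets set aside, the total weight at $t^*$, divided by $M$, is at most

$$(1-u^{16}/4)\,\delta+4u^{17}\delta+o(1)\le\delta.\tag{12}$$

*Step 5: growth.* Summing (10) over the circuit gives

$$t^*\ge(1-6\epsilon)\sum_jb_j/c_j.$$

The arrivals by $t^*$ have mass at least $\nu t^*/K-K^{-2}$.

Each core packet finishes exactly one lap in $[0,t^*]$. Any other packet finishes at most one lap after $t_1$, since it is then behind the leader. Before $t_1$, every lap it finishes after its first requires at least one unit of work. By Lemma 2(a) and (5), the total number of lap completions is at most $(1+O(\epsilon))M$.

The departures therefore have mass at most $(1+O(\epsilon))/K+2K^{-2}$. By (3), for small $u$ and large $K$ the total mass increases by at least $\gamma/K$, for some fixed $\gamma>0$. Together with (12), this proves the proposition. ∎

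### F. Proof of Theorem 1(b)

Start with $M_0$ packets in the last funnel stage of their first lap. Their future draws are random. This state is good.

From a good state with $M_i$ packets, run the network until it first reaches a good state with $M_{i+1}\ge(1+\gamma/K)M_i$ packets. This is a stopping time. By (7), the probability that one of the successive events $\mathcal E$ fails is at most

$$\frac{C_K}{M_0}\sum_{i\ge0}(1+\gamma/K)^{-i},$$

which tends to zero as $M_0\to\infty$.

We must still check the assumption on forced departures. Each packet is, independently, destined to be forced out with probability at most $e^{-K}$. Consider the event that, for every $n\ge M_0$, at most $2e^{-K}n$ of the first $n$ packets are so destined. By the strong law, its probability tends to one as $M_0\to\infty$.

On the events $\mathcal E$ up to cycle $i$, the number of packets seen by the end of that cycle's time horizon is at most

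$$M_0+\frac{\nu T+1}{K}\sum_{i'\le i}M_{i'}\le CM_i,$$

with $C$ independent of $K$. For large $K$, at most $2Ce^{-K}M_i\le M_i/K^2$ of them are forced out, as required.

Thus, for large $M_0$, there is positive probability that Proposition 2 applies in every cycle. On that event the network never empties, by Lemma 2(a). The same is then true, with positive probability, for some fixed choice of the initial packets' routes. The chain is irreducible, so it is transient. Its loads satisfy (6). ∎

### G. Proof of Proposition 1

Scale invariance is immediate. The optimality conditions give prices $p_l\ge0$, positive only at saturated pools, such that

$$w_j\,v_j(Q)^{-\alpha}=\sum_lA_{lj}p_l\qquad\text{whenever }Q_j>0.\tag{13}$$

This implies R2.

For a non-empty queue $j$, let $l$ have the largest price among the pools containing $j$. By (13), $v_k\le Cv_j$ for every non-empty queue $k\in l$. Here and below $C$ depends only on $A$, $w$ and $\alpha$. Since $l$ is saturated,

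$$1=\sum_kA_{lk}\sigma_k\le Cv_j|Q|.$$

This is R3.

Suppose that $j'$ is not a neighbour of $j$ in an interference graph. Then $A_{lj}+A_{lj'}\le1$ and $\sigma_{j'}\le1$. Hence

$$A_{lj}\le\sum_{k\ne j'}A_{lk}\sigma_k\le Cv_j(|Q|-Q_{j'}),$$

which gives (1).

The continuity in R1 is standard; compare [8]. Let $Q^n\to Q\ne0$. By R3 and (13) the prices are bounded, so consider a subsequential limit $(s,p)$ of the rates and prices. It satisfies (13) at every non-empty queue. If $Q_k=0$ and $s_k>0$, then every pool containing $k$ has limiting price zero. Setting these $s_k$ to zero therefore preserves the optimality conditions. By uniqueness of the optimizer, $s_j=\sigma_j(Q)$ whenever $Q_j>0$.

Finally, let $Q$ range over a compact subset of $(0,\infty)^J$. By R3 the rates are bounded away from zero. There the objective is uniformly strongly concave in $s$, and its gradient is Lipschitz in $Q$. Adding the optimality inequalities at two states $Q$ and $Q'$ gives $\|\sigma(Q)-\sigma(Q')\|\le C'\|Q-Q'\|$, where $C'$ depends on the compact set. ∎
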